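\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Vc}{\mathbb{V}_{\Omega^c}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Completing every low-rank matrix from a fixed pattern:\\ A characterization and a polynomial-time algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study which deterministic patterns of observed entries permit stable completion of all low-rank matrices, with no assumption of incoherence, genericity or randomness. In this generality a few rows and columns, depending on the matrix, must be given up. We show that stable recovery of the rest is characterized by one inequality on the pattern, called {\it uniform well-posedness}, and that it is possible in polynomial time whenever it is possible at all. For every pattern, a single deterministic algorithm matches the best stable method up to absolute constant factors in the rank, in the number of rows and columns lost, and in the amplification of noise. On noiseless data the recovery is exact. We also give a semidefinite program that bounds the largest stably recoverable rank of a given pattern from both sides. Finally, we show that almost every $n\times n$ pattern with $O((nr/\eps)\log^2(2r/\eps))$ entries completes all matrices of rank $r$ outside $\eps n$ rows and columns, which is optimal up to one logarithmic factor.
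\end{abstract}

\section{Introduction}

In matrix completion one observes some entries of a matrix of low rank and tries to infer the others. The best known guarantees concern a fixed incoherent matrix whose entries are revealed at random. In that model nuclear norm minimization succeeds with few observations \cite{CR,CT}; see \cite{Hariri,Yan} for recent work on the optimal rate. In applications, however, the pattern is often given in advance, and incoherence cannot be checked because it is a property of the unknown matrix. It is therefore natural to ask what can be guaranteed from the pattern alone.

One group of results is algebraic. It describes when a generic matrix has a locally unique completion, or finitely many completions \cite{SC,KTT,PBN}. Shapiro, Xie and Zhang \cite{SXZ} formulate a well-posedness condition at a given solution and relate it to local stability. They argue that one should look for solutions that are both unique and stable, and they note that their local analysis does not certify global optimality. Such conditions do not lead to an efficient global algorithm, and fitting a low-rank matrix to a general pattern is computationally hard \cite{GG,HMRW}.

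A second group of results assumes a spectral gap. For expander patterns, Heiman, Schechtman and Shraibman \cite{HSS} bound the error of max-norm minimization, and \cite{LS,FNPPW} give weighted bounds for other patterns. These errors do not vanish on noiseless data. Bhojanapalli and Jain \cite{BJ} obtain exact recovery from a $d$-regular expander with $d$ at least of order $r^2$, provided that every set of $d$ rows of each singular factor is nearly isotropic. All these conditions are only sufficient. Chatterjee \cite{Chatterjee} gives a necessary and sufficient condition in terms of graph limits, for approximate recovery of bounded matrices from a positive fraction of their entries.

The work closest to ours is that of Kelner, Li, Liu, Sidford and Tian \cite{KLLST}. They showed that incoherence is unnecessary if $1\%$ of the rows and columns may be given up. Their algorithm treats a fixed $n\times n$ matrix of rank $r$ using $n^{1+o(1)}r$ random observations, which it splits into fresh batches. We adopt their notion of partial completion.

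We address two questions: (i) Which fixed patterns allow every low-rank matrix to be recovered stably outside a few rows and columns? (ii) For which of these patterns can this be done efficiently? Theorem~\ref{th-main} answers the first by a necessary and sufficient condition. Its answer to the second is {\it all of them}. The only losses are absolute constants. They do not depend on the dimensions, on the density of the pattern, or on the coherence or condition number of the matrix. We then bound the recoverable rank of any given pattern by a semidefinite program, and show that almost all patterns of nearly minimal size satisfy the condition.

Section~\ref{sec-setup} defines stable recovery. Section~\ref{sec-main} states the results, and Section~\ref{sec-alg} describes the algorithm. Section~\ref{sec-ex} works through examples, and Section~\ref{sec-concl} discusses what remains open. Proofs are collected in the Appendix.

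We write $\sigma_1(Z)\ge\sigma_2(Z)\ge\cdots$ for singular values, and $\|Z\|$, $\|Z\|_F$, $\|Z\|_*$ for the operator, Frobenius and nuclear norms. We put $\langle Z,Z'\rangle=\tr(Z^\top Z')$ and $\tau_r(Z)=\sum_{l>r}\sigma_l(Z)$. A {\it line} is a row or a column. The matrix $Z_{IJ}$ agrees with $Z$ on $I\times J$ and is zero elsewhere. The letter $C$ denotes absolute constants whose value may change.

\section{Stable completion and problem set-up}\label{sec-setup}

Let $Y\in\R^{n_1\times n_2}$ be unknown, and let $\Omega$ be a set of $m$ positions. The data form a matrix $M$ supported on $\Omega$. The errors $M_{ij}-Y_{ij}$, $(i,j)\in\Omega$, are arbitrary.

\subsection{Definitions}

Let $P_\Omega$ be the operator that sets the entries outside $\Omega$ to zero, and let $\Vc$ be its kernel. Errors in the data are measured with given weights $w_{ij}>0$:
\[
\|Z\|_w:=\Big(\sum_{(i,j)\in\Omega}w_{ij}Z_{ij}^2\Big)^{1/2}.
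\]
If $(i,j)\notin\Omega$, then $0$ and $e_ie_j^\top$ produce the same data. Hence no incomplete pattern determines every matrix of rank one in full. The line that is lost depends on the matrix and cannot in general be read off from the data. For an integer $k$ we therefore measure the error of a completion by
\[
\|Z\|_{[k]}:=\min\big\{\|Z_{IJ}\|_F:\ |I^c|\le k,\ |J^c|\le k\big\}.
\]
Note that $\|Z+Z'\|_{[k+k']}\le\|Z\|_{[k]}+\|Z'\|_{[k']}$ and $\|Z\|_{[0]}=\|Z\|_F$. From now on $k$ and $r$ are positive integers.

\subsection{Stable recovery}

\begin{definition}[Stable recovery]\label{def-stable}
The pair $(\Omega,w)$ admits $(k,r,\kappa)$-stable recovery if for each $\eta>0$ there is a map $\Psi$ such that, for all $Y$ and all data $M$,
\begin{equation}\label{eq-stable}
\|\Psi(M)-Y\|_{[k]}\le\kappa\Big(\frac{\tau_r(Y)}{\sqrt r}+\|M-Y\|_w\Big)+\eta .
\end{equation}
\end{definition}

The right side is the usual benchmark of compressed sensing \cite{CDD,KKRT}. For noiseless data and $\rank(Y)\le r$ it reduces to the tolerance $\eta$. Nothing is assumed about the cost of computing $\Psi$.

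\subsection{Minimum rank completion and low-rank approximation}

Two nonconvex choices of $\Psi$ are studied in \cite{SXZ}. Minimum Rank Matrix Completion (MRMC) minimizes $\rank(X)$ subject to $P_\Omega(X)=M$. Low Rank Matrix Approximation (LRMA) minimizes $\|X-M\|_w$ under a constraint on the rank of $X$. Both are NP-hard in general.

\section{Main theoretical results}\label{sec-main}

\subsection{Characterization of stably completable patterns}

\begin{definition}[Uniform well-posedness]
The pair $(\Omega,w)$ is $(k,R)$-well-posed if
\begin{equation}\label{eq-wp}
\|Z\|_{[k]}\le\frac{\|Z\|_*}{\sqrt R}+\|Z\|_w\qquad\text{for all }Z\in\R^{n_1\times n_2}.
\end{equation}
We denote by $R_k(\Omega)$ the supremum of those $R$ for which \eqref{eq-wp} holds for all $Z\in\Vc$.
\end{definition}

Geometrically, a matrix that the pattern cannot see must either be concentrated on few lines or be spread over many singular values. Unlike the condition of \cite{SXZ}, this does not refer to a particular solution.

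\begin{theorem}[Characterization and efficient recovery]\label{th-main}
For every pattern $\Omega$ and all weights $w$ the following hold.

{\rm (i)} If $(\Omega,w)$ admits $(k,r,\kappa)$-stable recovery, then $(\Omega,\kappa^2w)$ is $(2k,r/\kappa^2)$-well-posed.

{\rm (ii)} If $(\Omega,w)$ is $(k,10^9r)$-well-posed, then for all data $M$ and all $\eta>0$ the deterministic algorithm of Section~\ref{sec-alg} returns $X$ such that, for every $Y$,
\begin{equation}\label{eq-main}
\|X-Y\|_{[10^6k]}\le\frac{\tau_r(Y)}{\sqrt r}+10^5\|M-Y\|_w+\eta .
\end{equation}
It computes $O(k\Lambda)$ singular value decompositions and approximately solves $O(\Lambda)$ semidefinite programs, where $\Lambda:=\lceil\log_2(2+\sqrt r\,\|M\|_*/\eta)\rceil$.
\end{theorem}

Thus, if any method achieves the parameters $(k,r,\kappa)$ with $\kappa\ge1$, the algorithm achieves $(2\cdot10^6k,\ r',\ 10^5\kappa)$ for every positive integer $r'\le r/(10^9\kappa^2)$. The constants have not been optimized. If $Y$ is an integer matrix of rank at most $r$, observed without noise, then taking $\eta<1/2$ in (ii) and rounding recovers $Y$ exactly outside the lost lines.

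\begin{remark}\label{rem-noiseless}
For noiseless data only $R_k(\Omega)$ matters. Suppose that \eqref{eq-wp} holds on $\Vc$, and apply it to $Z-P_\Omega(Z)$. Since $\|P_\Omega(Z)\|_*\le\sqrt{n_1}\|P_\Omega(Z)\|_F$, we obtain \eqref{eq-wp} for all $Z$ with $w_{ij}=(1+\sqrt{n_1/R})^2$. So, up to constant factors in $k$ and in the rank, $R_k(\Omega)$ is the largest rank that is stably recoverable from $\Omega$, and also the largest rank that is stably recoverable in polynomial time.
\end{remark}

\begin{remark}
With no lines deleted, \eqref{eq-wp} is the spherical section property. For general linear measurements it characterizes stable recovery, and $\ell_1$ or nuclear norm minimization is an optimal method \cite{KT,CDD,DF}. Part (i) follows that classical argument. No incomplete pattern has the classical property with $R>1$. Once lines are deleted, the classical proof of sufficiency fails, since the deleted lines are unknown and may carry nearly all of the nuclear norm. The content of the theorem is therefore part (ii).
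\end{remark}

\subsection{Uniqueness of MRMC solutions}

The first step toward part (ii) is that \eqref{eq-wp} improves itself. A component of low rank can be removed from the nuclear norm, however large it is.

\begin{theorem}[Low-rank components are free]\label{th-free}
Let $(\Omega,w)$ be $(k,R)$-well-posed. If $Z=L+S$ and $\rank(L)\le R/16$, then
\begin{equation}\label{eq-free}
\|Z\|_{[17k]}\le\frac{6\|S\|_*}{\sqrt R}+2\|Z\|_w .
\end{equation}
\end{theorem}

Taking $S=0$ shows that, if $M=P_\Omega(Y)$ and $\rank(Y)\le R/32$, every MRMC solution agrees with $Y$ outside $17k$ rows and $17k$ columns. For matrices in general position, a combinatorial condition restores the remaining lines.

\begin{corollary}[Global uniqueness]\label{cor-global}
Let $(\Omega,w)$ be $(k,32r)$-well-posed and $\min(n_1,n_2)\ge17k+r$. Suppose that whenever a nonempty set of at most $17k$ rows and at most $17k$ columns is marked, some marked line has at least $r$ observed entries in unmarked lines. Then every $Y$ of rank $r$ whose $r\times r$ minors are all nonzero is the unique MRMC solution for the data $P_\Omega(Y)$.
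\end{corollary}

\subsection{A verifiable form of uniform well-posedness}

Consider the semidefinite program
\begin{equation}\label{eq-theta}
\begin{split}
\vartheta_k(\Omega):=\min_{N,\alpha,\beta}\ \|N\|\quad\text{subject to}\quad&N_{ij}\ge1-\alpha_i-\beta_j,\quad(i,j)\notin\Omega,\\
&\alpha\ge0,\quad\beta\ge0,\quad\textstyle\sum_i\alpha_i\le k,\quad\sum_j\beta_j\le k .
\end{split}
\end{equation}
It is a bipartite relative of the Lov\'asz number \cite{Lovasz}, in which $\alpha$ and $\beta$ delete lines fractionally.

\begin{theorem}[Computable bounds for the recoverable rank]\label{th-sdp}
For every pattern, with the convention $1/0=\infty$,
\[
R_{5k}(\Omega)\ge\frac{k}{2\,\vartheta_k(\Omega)}\qquad\text{and}\qquad R_k(\Omega)\le\frac{n_1n_2}{\vartheta_k(\Omega)^2}.
\]
\end{theorem}

For $n\times n$ patterns and $k$ proportional to $n$, the recoverable rank thus lies between the orders $n/\vartheta_k$ and $(n/\vartheta_k)^2$. Section~\ref{sec-ex} shows that neither exponent can be improved.

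For bounded rank the criterion is exact. Let $\Omega_n$ be any sequence of $n\times n$ patterns, dense or sparse. By Theorems~\ref{th-main} and~\ref{th-sdp} and Remark~\ref{rem-noiseless}, the following are equivalent:
\begin{itemize}
\item[(a)] For all fixed $r$ and $\eps>0$, and all large $n$, the pattern $\Omega_n$ admits $(\lceil\eps n\rceil,r,1)$-stable recovery for some weights.
\item[(b)] The same holds with the algorithm of Section~\ref{sec-alg} as the method.
\item[(c)] For every $\eps>0$ we have $\vartheta_{\lceil\eps n\rceil}(\Omega_n)/n\to0$.
\end{itemize}

\subsection{Generic nature of uniform well-posedness}

In this subsection $n_1=n_2=n$.

\begin{theorem}[Almost every pattern is well-posed]\label{th-random}
Let each position belong to $\Omega$ independently with probability $p$, where $d:=pn\ge3$. With probability at least $1-3n^{-4}$, the pair $(\Omega,w)$ with $w_{ij}=C/p$ is $\big(k,\ pk/(C\ln^2d)\big)$-well-posed for every $k$.
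\end{theorem}

Let $0<\eps<1$ and $d\ge C(r/\eps)\ln^2(2r/\eps)$, and take $k=\lfloor10^{-6}\eps n\rfloor$. On the event of the theorem, the algorithm satisfies
\[
\|X-Y\|_{[\lfloor\eps n\rfloor]}\le\frac{\tau_r(Y)}{\sqrt r}+\frac{C}{\sqrt p}\,\|P_\Omega(M-Y)\|_F+\eta
\]
for all $Y$ and $M$ simultaneously. The matrix and the noise may be chosen after the pattern is seen, and the root mean square noise is amplified only by a constant. For $\eps=0.01$ the number of observations is $O(nr\log^2(2r))$, against $n^{1+o(1)}r$ for a single matrix in \cite[Theorem 1]{KLLST}. The algorithm of \cite{KLLST} is much faster than ours. At least one logarithm is needed for a guarantee that covers all matrices.

\begin{proposition}[Lower bound]\label{pr-lower}
Let $r\le k\le n/12$. If $\|Z\|_{[k]}=0$ for every $Z\in\Vc$ of rank at most $r$, then
\[
m\ge n^2\min\Big\{\frac1{32},\ \frac{r}{96k}\ln\frac{nr}{12k}\Big\}.
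\]
\end{proposition}

\subsection{Stability of LRMA}

Let $(\Omega,w)$ be $(k,R)$-well-posed, and let $X$ and $Y$ have rank at most $R/32$. If $X$ fits the data at least as well as $Y$ does, then \eqref{eq-free} gives $\|X-Y\|_{[17k]}\le4\|M-Y\|_w$. So LRMA is globally stable. There is also a converse, in which approximately low-rank matrices play no part.

\begin{theorem}[Stability in exact rank implies well-posedness]\label{th-lrma}
Suppose that some map $\Psi$ satisfies $\|\Psi(M)-Y\|_{[k]}\le\|M-Y\|_w$ for all $M$ and all $Y$ of rank at most $q$, where $q$ is a positive integer. Then $(\Omega,w)$ is $(3k,R)$-well-posed with
\[
R=\frac{q}{4(1+\omega/k^2)},\qquad\omega:=\sum_{(i,j)\in\Omega}w_{ij}.
\]
\end{theorem}

For instance, let $n_1=n_2=n$, $k=\eps n$ and $w_{ij}=\kappa^2n^2/m$ with $\kappa\ge1$. The hypothesis says that LRMA, or any other method, amplifies root mean square noise by at most $\kappa$ in rank $q$. By Theorems~\ref{th-lrma} and~\ref{th-main}, a polynomial-time method then has amplification $C\kappa$ and loses $C\eps n$ lines in every rank up to $\eps^2q/(C\kappa^2)$.

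\section{A reweighted completion algorithm}\label{sec-alg}

Multiplying rows and columns by positive numbers preserves both the rank and the space $\Vc$. The algorithm uses this freedom to keep any small set of lines from dominating, and so never has to decide which lines are lost. Reweighting rows to limit their leverage goes back to \cite{Forster,CLMMPS}, and the logarithmic surrogate of the rank to \cite{FHB}.

The input consists of $\Omega,w,M,k,r,\eta$. Put
\[
R:=10^9r,\qquad\rho_0:=600r,\qquad\theta:=\frac r{68k},\qquad h(Z):=\sqrt R\,\|Z\|_w .
\]
The algorithm maintains a matrix $X$, a global scale $c$, row scales $a_i$ and column scales $b_j$. All scales lie in $\{1,\frac12,\frac14,\dots\}$. They define
\[
\cS(Z)_{ij}:=\frac{c\sqrt r}{\eta}\,a_ib_jZ_{ij},\qquad W:=\cS(X),\qquad H:=P_\Omega\big(\cS(X-M)\big).
\]
Let $f(W):=\sum_l\ln(1+\sigma_l(W))$ and $g(x):=\sqrt x/(1+\sqrt x)$. The {\it score} of row $i$ is
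\begin{equation}\label{eq-score}
\ell_i:=\big[g(WW^\top)\big]_{ii}+\frac{h(H_i)^2}{h(H)},
\end{equation}
where $H_i$ keeps only row $i$ of $H$, and the second term is zero if $H=0$. We call the first term the {\it spectral score}. Column scores are defined by transposition. The row scores, and likewise the column scores, add up to
\[
\rho:=\sum_l\frac{\sigma_l(W)}{1+\sigma_l(W)}+h(H).
\]
Finally, split the singular value decomposition as $W=W^++W^-$, where $W^+$ contains the singular values greater than $1$.

Start from $X=M$, $a_i=b_j=1$ and $c=2^{-\Lambda}$. Repeatedly perform the first step below that applies, changing one scale at a time and then recomputing all quantities.
\begin{enumerate}
\item If $\rho>4\rho_0$, halve $c$. If $\rho<\rho_0/4$ and $c<1$, double $c$.
\item If some line has score above $4\theta$, halve its scale. If some line has score below $\theta/4$ and scale below $1$, double its scale.
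\item Otherwise find $S$ that minimizes, to within an additive error $r$, the convex function
\[
\Gamma(S):=\|S\|_*+h\big(W^++S-\cS(M)\big).
\]
If $\Gamma(S)\le f(W^-)+h(H)-r$, replace $X$ by $\cS^{-1}(W^++S)$. If not, stop and return $X$.
\end{enumerate}

Every change decreases the nonnegative potential
\begin{equation}\label{eq-pot}
\Phi:=f(W)+h(H)-\rho_0\ln c-\theta\sum_i\ln a_i-\theta\sum_j\ln b_j
\end{equation}
by a fixed amount. The potential is not convex. The proof shows that, on a well-posed pattern, it can nevertheless be decreased until \eqref{eq-main} holds.

\begin{remark}
Throughout the run $\Phi=O(r\Lambda)$. Hence all scales are at least $2^{-O(k\Lambda)}$, and $\|W\|\le2^{O(r\Lambda)}$. The convex programs therefore have to be solved only to polynomially many digits. These bounds, and the bound on the number of steps, hold whether or not the pattern is well-posed.
\end{remark}

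\section{Examples}\label{sec-ex}

All examples have $n_1=n_2=n$.

\subsection{Generic identifiability is a different property}

Let $\Omega$ consist of $r$ full rows and $r$ full columns. It determines a generic matrix of rank $r$. The indicator matrix of $\Omega^c$ has rank one, and it shows that $R_k(\Omega)\le4$ for $k\le(n-r)/2$. Indeed, this pattern says nothing about a matrix that vanishes on those $2r$ lines.

\subsection{Regular patterns and their enlargements}

Suppose that every line contains $d$ observed entries, and let $A$ be the indicator matrix of $\Omega$. The choice $N=\mathbf 1\mathbf 1^\top-(n/d)A$ in \eqref{eq-theta} gives $\vartheta_k\le n\sigma_2(A)/d$. So a spectral gap is one way to be well-posed, and the assumptions of \cite{BJ} on the matrix are needed only for the last few lines. Unlike the spectral gap, $R_k(\Omega)$ cannot decrease when entries are added. The noiseless guarantee thus holds for every pattern that contains a well-posed one, such as a pattern from Theorem~\ref{th-random}. The algorithm need not know which subpattern this is.

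\subsection{Tightness of the semidefinite bounds}

Let $k\le n/20$, and let $\Omega^c$ consist of $q$ diagonal blocks of size $n/q$, with indicator matrix $Z$. Taking $N=Z$ gives $\vartheta_k\le n/q$. Also $\|Z\|_*=n$. Since $Z$ is a sum of $n/q$ permutation matrices with disjoint supports, $\|Z\|_{[5k]}^2\ge(n-10k)n/q$. Hence $R_{5k}\le2q\le2n/\vartheta_k$, and the first bound of Theorem~\ref{th-sdp} has the right order when $k$ is proportional to $n$.

Next take any pattern with $n\le m\le n^2/4$, and again let $Z$ be the indicator of $\Omega^c$. Every feasible $N$ has $\langle N,Z\rangle\ge n^2-m-2kn\ge n^2/2$, while $\|Z\|_*\le n+\sqrt{nm}\le2\sqrt{nm}$. Thus $(n/\vartheta_k)^2\le16m/n$. By Theorem~\ref{th-random}, random patterns attain the second bound up to a factor of order $\ln^2d$ when $k$ is proportional to $n$.

\section{Conclusion}\label{sec-concl}

Up to absolute constants, one inequality decides whether a fixed pattern allows every low-rank matrix to be completed stably outside a few lines, and whenever it does, the completion can be computed in polynomial time. The computational hardness of matrix completion, for this notion of recovery and up to these constants, is thus confined to patterns on which no method has a uniform stable guarantee.

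The results do not cover patterns that identify matrices only unstably, nor patterns that identify generic matrices but not all matrices. Our constants are far too large for practical use, and we have made no numerical experiments. It remains open whether $R_k(\Omega)$ can be approximated efficiently better than in Theorem~\ref{th-sdp}, and whether one logarithm suffices in Theorem~\ref{th-random}.

\appendix

We use the following standard facts (see, e.g., \cite{Bhatia}).
\begin{itemize}
\item $\|UV^\top\|_*\le\|U\|_F\|V\|_F$. Splitting the singular values evenly gives a {\it balanced factorization} $Z=UV^\top$ with $\|U\|_F^2=\|V\|_F^2=\|Z\|_*$. We denote the rows of $U$ and $V$ by $u_i$ and $v_j$, and their Euclidean norms by $|u_i|$ and $|v_j|$.
\item The polar factor $Q$ of $Z$ satisfies $\langle Q,Z\rangle=\|Z\|_*$, $\|Q\|\le1$ and $\|Q\|_F^2=\|Q\|_*=\rank(Z)$.
\item Mirsky's inequality states that $\sum_l|\sigma_l(Z)-\sigma_l(Z')|\le\|Z-Z'\|_*$.
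\item If $\cN(Z,t)$ is the number of singular values greater than $t$, then $\cN(Z+Z',t+t')\le\cN(Z,t)+\cN(Z',t')$ for $t,t'\ge0$.
\item The map $A\mapsto\tr\phi(A)$ is concave when $\phi$ is concave. The function $g$ is operator monotone, being the composition of $\sqrt x$ and $x/(1+x)$.
\end{itemize}
For any factorization $Z=UV^\top$, removing first rows and then columns gives
\begin{equation}\label{eq-del}
\|Z-Z_{IJ}\|_*\le\Big(\sum_{i\notin I}|u_i|^2\Big)^{1/2}\|V\|_F+\|U\|_F\Big(\sum_{j\notin J}|v_j|^2\Big)^{1/2}.
\end{equation}
The {\it $k$-truncation} $Z'$ of $Z$ is obtained from a balanced factorization by setting to zero all $u_i$ and $v_j$ of squared norm greater than $\|Z\|_*/k$. This erases fewer than $k$ rows and fewer than $k$ columns. Therefore $\|Z\|_{[k+k']}\le\|Z'\|_{[k']}$ and $\|Z'\|_w\le\|Z\|_w$.

\medskip
\noindent{\bf Proof of Theorem \ref{th-main}}
(i) Take $M=0$ in \eqref{eq-stable}, first with $Y=0$ and then with $Y=Z$. Adding the two bounds gives
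\[
\|Z\|_{[2k]}\le\kappa\big(\|Z\|_*/\sqrt r+\|Z\|_w\big)+2\eta .
\]
Now let $\eta\to0$.

(ii) We use Theorem~\ref{th-free}, whose proof below is independent of this one.

{\it Step 1: the number of steps.} Suppose that the rows in a set $G$ of both $W$ and $H$ are multiplied by $t>0$. We claim that $f(W)+h(H)$ changes by at most
\begin{equation}\label{eq-scale}
\frac{t^2-1}{2}\sum_{i\in G}\ell_i ,
\end{equation}
where a negative value means a decrease. Write $f(W)=\tr\phi(W^\top W)$ with the concave function $\phi(x)=\ln(1+\sqrt x)$. The matrix $W^\top W$ changes by $(t^2-1)\sum_{i\in G}W_i^\top W_i$, where $W_i$ is row $i$. Before and after the change it is positive definite on the row space of $W$ and vanishes on the orthogonal complement. On the row space, $W_i\,\phi'(W^\top W)W_i^\top=\frac12[g(WW^\top)]_{ii}$, because $x\phi'(x)=g(x)/2$. Concavity thus bounds the change of $f$ by the spectral part of \eqref{eq-scale}. The square $h(H)^2$ changes by $(t^2-1)\sum_{i\in G}h(H_i)^2$, and concavity of the square root gives the other part. Columns are treated in the same way.

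Halving the scale of a line with score above $4\theta$ therefore changes $\Phi$ by at most $-\frac32\theta+\theta\ln2$. Doubling the scale of a line with score below $\theta/4$ changes it by at most $\frac38\theta-\theta\ln2$. Both numbers are below $-0.3\,\theta$. Taking for $G$ the set of all rows shows that each change of $c$ decreases $\Phi$ by at least $0.3\rho_0$. Finally, $f(W)=f(W^+)+f(W^-)$, and Mirsky's inequality gives $f(W^++S)\le f(W^+)+\|S\|_*$. So each replacement of $X$ decreases $\Phi$ by at least $r$.

Initially $H=0$ and $\|W\|_*\le1$, so $\Phi\le1+600r\Lambda$. Since $\Phi\ge0$, the algorithm stops after $O(k\Lambda)$ steps, of which $O(\Lambda)$ involve a convex program.

{\it Step 2: the error at termination.} From now on all quantities refer to the final state. Then $\rho\le2400r$, every score is at most $4\theta$, and every line with scale below $1$ has score at least $\theta/4$. If $c<1$, then also $\rho\ge150r$. By the definition of $\rho$,
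\begin{equation}\label{eq-rho}
q:=\rank(W^+)\le2\rho,\qquad\|W^-\|_*+2h(H)\le2\rho .
\end{equation}
Fix $Y$, and let $Y_r$ be its singular value decomposition truncated to $r$ terms. Put
\[
T:=\cS(Y_r),\quad E:=\cS(Y-Y_r),\quad\Delta:=P_\Omega\big(\cS(M-Y)\big),\quad e:=\|E\|_*+h(\Delta).
\]
Write $s:=c\sqrt r/\eta$. Since $a_i,b_j\le1$,
\begin{equation}\label{eq-e}
e\le s\big(\tau_r(Y)+\sqrt R\,\|M-Y\|_w\big).
\end{equation}
The scaled error $Z:=\cS(X-Y)$ satisfies
\[
Z=L+(W^--E),\qquad L:=W^+-T,\qquad P_\Omega(Z)=H+\Delta .
\]
Here $\rank(L)\le q+r\le4801r\le R/16$. By Theorem~\ref{th-free} and \eqref{eq-rho}, there are $I,J$ with $|I^c|,|J^c|\le17k$ and
\begin{equation}\label{eq-Z}
\|Z_{IJ}\|_F\le\frac{12\rho+6e}{\sqrt R}\le\frac{28806\max(r,e)}{\sqrt{10^9r}}\le\frac{\max(r,e)}{\sqrt r}.
\end{equation}
At most $4\rho/\theta\le652800k$ rows have scale below $1$, and the same holds for columns. Delete these lines as well. On the remaining entries $Z=s(X-Y)$, so
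\[
\|X-Y\|_{[10^6k]}\le\frac{\max(r,e)}{s\sqrt r}.
\]
If $e>r$, this gives \eqref{eq-main} by \eqref{eq-e}. If $e\le r$ and $c=1$, the right side equals $\eta$.

It remains to exclude the case $e\le r$ and $c<1$. We assume it and show that the algorithm would not have stopped. We now have $\rho\ge150r$ and $\|Z_{IJ}\|_F\le\sqrt r$. The rows outside $I$ have total score at most $17k\cdot4\theta=r$, and so do the columns outside $J$.

{\it Step 3: $W$ has few large singular values.} Suppose that $A'$ is obtained from a matrix $A$ by erasing rows whose spectral scores in $A$ add up to at most $r$. We claim that, for $t>0$,
\begin{equation}\label{eq-count}
\cN(A',t/\sqrt2)\ge\cN(A,t)-2r(1+t)/t .
\end{equation}
Let $\bar U\bar\Sigma\bar V^\top$ be the part of the singular value decomposition of $A$ with singular values above $t$. The erased rows of $\bar U$ form a matrix $B$ with $\|B\|_F^2\le r(1+t)/t$. So $B^\top B$ has at most $2r(1+t)/t$ eigenvalues above $1/2$. Let $x\ne0$ lie in the span of the other eigenvectors, and put $y=\bar V\bar\Sigma^{-1}x$. Then $Ay=\bar Ux$, and
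\[
|A'y|^2=|x|^2-|Bx|^2\ge|x|^2/2>t^2|y|^2/2 .
\]
The minimax principle for singular values gives \eqref{eq-count}.

Apply \eqref{eq-count} to $W$ and the rows outside $I$, with $t=1$. Erasing rows decreases $W^\top W$ in the semidefinite order. Since $g$ is operator monotone, it does not increase the spectral scores of the columns. We may therefore apply \eqref{eq-count} again, to the columns outside $J$, with $t=1/\sqrt2$. This gives
\[
\cN(W_{IJ},1/2)\ge q-4r-5r .
\]
On the other hand $W_{IJ}=T_{IJ}+E_{IJ}+Z_{IJ}$, so
\[
\cN(W_{IJ},1/2)\le r+\cN(E_{IJ},1/4)+\cN(Z_{IJ},1/4)\le r+4\|E\|_*+16\|Z_{IJ}\|_F^2\le21r .
\]
Hence $q\le30r$. Since $\ln(1+\sigma)\ge\sigma/(1+\sigma)$, it follows that
\begin{equation}\label{eq-low}
f(W^-)+h(H)\ge\rho-q\ge\rho-30r .
\end{equation}

{\it Step 4: the convex program has a small value.} Consider the candidate that corrects the error on $I\times J$ and changes nothing else:
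\[
S^*:=W^--Z_{IJ}=(W^--W^-_{IJ})-L_{IJ}+E_{IJ}.
\]
In the balanced factorization of $W^-$, each $|u_i|^2$ and $|v_j|^2$ is at most twice the spectral score of that line in $W$. By \eqref{eq-del} and \eqref{eq-rho},
\[
\|W^--W^-_{IJ}\|_*\le2\sqrt{2r}\sqrt{2\rho}=4\sqrt{r\rho}.
\]
The matrix $L_{IJ}=Z_{IJ}-W^-_{IJ}+E_{IJ}$ has rank at most $q+r\le31r$. Pairing it with its polar factor, and using $\|W^-_{IJ}\|\le1$, we get
\[
\|L_{IJ}\|_*\le\sqrt{31r}\,\sqrt r+31r+r\le38r .
\]
The residual of the candidate is
\[
P_\Omega\big(W^++S^*-\cS(M)\big)=H-(H+\Delta)_{IJ}=(H-H_{IJ})-\Delta_{IJ}.
\]
By \eqref{eq-score}, summed over the lines outside $I$ and $J$, we have $h(H-H_{IJ})^2\le2r\,h(H)\le2r\rho$. Altogether,
\[
\Gamma(S^*)\le4\sqrt{r\rho}+38r+\|E\|_*+\sqrt{2r\rho}+h(\Delta)\le39r+6\sqrt{r\rho}\le39r+\rho/2,
\]
where the last inequality uses $\rho\ge150r$. The matrix $S$ found by the algorithm thus satisfies
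\[
\Gamma(S)\le40r+\rho/2\le\rho-31r\le f(W^-)+h(H)-r,
\]
by $\rho\ge150r$ and \eqref{eq-low}. So the algorithm would have replaced $X$ instead of stopping. This contradiction proves \eqref{eq-main}.\hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{th-free}}
Put $\gamma:=\sqrt R\,\|Z\|_w$ and fix $t>5\|S\|_*+\gamma$. Maximize $\prod_ia_i\prod_jb_j$ over diagonal matrices $A,B$ with entries $a_i,b_j\in[0,1]$, subject to $\|ALB\|_*\le t$. The maximum is attained and positive. Let $Z',L',S'$ be $AZB$, $ALB$, $ASB$ at a maximizer. Then $\|S'\|_*\le\|S\|_*$ and $\|Z'\|_w\le\|Z\|_w$. By \eqref{eq-wp} there are $I,J$ with $|I^c|,|J^c|\le k$ and
\begin{equation}\label{eq-Zp}
\sqrt R\,\|Z'_{IJ}\|_F\le t+\|S\|_*+\gamma .
\end{equation}

We claim that at most $16k$ of the $a_i$, and at most $16k$ of the $b_j$, are below $1$. Suppose not. Then the constraint is active, so $\|L'\|_*=t$. Let $L'=UV^\top$ be the balanced factorization. For positive $a,b$ the rank of $ALB$ is constant. Hence $\|ALB\|_*$ is smooth there, and its derivatives with respect to $\ln a_i$ and $\ln b_j$ are $|u_i|^2$ and $|v_j|^2$. Decreasing all variables proportionally strictly decreases every active constraint function, so the Karush--Kuhn--Tucker conditions hold for the objective $\sum\ln a_i+\sum\ln b_j$. They give $\mu\ge0$ such that $\mu|u_i|^2\le1$ and $\mu|v_j|^2\le1$ for all $i,j$, with equality whenever the corresponding variable is below $1$.

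On one of the two sides, more than $16k$ of the squared norms therefore equal $1/\mu$. Their sum is at most $t$. Hence $|u_i|^2,|v_j|^2\le t/(16k)$ for all $i$ and $j$, and \eqref{eq-del} gives $\|L'-L'_{IJ}\|_*\le t/2$. Pair $L'_{IJ}=Z'_{IJ}-S'_{IJ}$ with its polar factor and use \eqref{eq-Zp}:
\[
\frac t2\le\|L'_{IJ}\|_*\le\frac{\sqrt R}{4}\|Z'_{IJ}\|_F+\|S\|_*\le\frac{t+\|S\|_*+\gamma}{4}+\|S\|_* .
\]
This says $t\le5\|S\|_*+\gamma$, contrary to the choice of $t$. The claim follows.

Consequently $Z$ and $Z'$ agree outside $16k$ rows and $16k$ columns, and \eqref{eq-Zp} yields $\sqrt R\,\|Z\|_{[17k]}\le t+\|S\|_*+\gamma$. Letting $t$ decrease to $5\|S\|_*+\gamma$ gives \eqref{eq-free}.\hfill$\square$

\medskip
\noindent{\bf Proof of Corollary \ref{cor-global}}
Let $X$ be a completion of rank at most $r$. By Theorem~\ref{th-free}, $X_{IJ}=Y_{IJ}$ for some $I,J$ with $|I^c|,|J^c|\le17k$. Take such a pair with $|I|+|J|$ maximal. If some line lies outside it, mark all the lines that do. By symmetry we may assume that a row $i\notin I$ has $r$ observed entries in the columns $J$. Since $Y_{IJ}$ has rank $r$, the restrictions to $J$ of row $i$ of $X$ and of $Y$ both lie in the row space of $Y_{IJ}$. A vector of this space is determined by any $r$ of its coordinates in $J$, because the $r\times r$ minors of $Y$ are nonzero. So the two restrictions agree and $i$ can be added to $I$, contrary to maximality. Hence $X=Y$.\hfill$\square$

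\medskip
\noindent{\bf Proof of Theorem \ref{th-sdp}}
The first bound uses the entrywise square, as in \cite{HSS}. Let $(N,\alpha,\beta)$ be optimal and let $Z\in\Vc$. Take the $k$-truncation of $Z$, and also erase the rows with $\alpha_i>1/4$ and the columns with $\beta_j>1/4$. At most $5k$ rows and $5k$ columns are erased in all. Call the result $Z'$, and let $u_i,v_j$ be the surviving rows of the factors. The matrix $K$ with entries $(Z'_{ij})^2$ is factored by the vectors $u_i\otimes u_i$ and $v_j\otimes v_j$. Hence
\[
\|K\|_*\le\Big(\sum_i|u_i|^4\Big)^{1/2}\Big(\sum_j|v_j|^4\Big)^{1/2}\le\|Z\|_*^2/k .
\]
We have $N_{ij}\ge1/2$ on the support of $K$. Thus $\|Z\|_{[5k]}^2\le\|Z'\|_F^2\le2\langle N,K\rangle\le2\vartheta_k\|Z\|_*^2/k$.

For the second bound we may assume $\Omega^c\neq\emptyset$. Let \eqref{eq-wp} hold on $\Vc$, and put $t=\sqrt{n_1n_2/R}$. Consider
\[
\psi(Z;N,\alpha,\beta):=\sum_{i,j}Z_{ij}(N_{ij}+\alpha_i+\beta_j-1).
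\]
Here $Z$ ranges over the nonnegative matrices in $\Vc$ whose entries add up to $1$. The triple ranges over $\|N\|\le t$ and the nonnegative $\alpha,\beta$ with sums at most $k$. Both sets are compact and convex, and $\psi$ is affine in each argument. Given $Z$, choose $I,J$ attaining $\|Z\|_{[k]}$. Let $\alpha,\beta$ be the indicators of $I^c,J^c$, and let $N$ be $t$ times the polar factor of $Z$. Then
\[
\psi\ge t\|Z\|_*-\sum_{I\times J}Z_{ij}\ge t\|Z\|_*-\sqrt{n_1n_2}\,\|Z\|_{[k]}\ge0 .
\]
By the minimax theorem, one triple has $\psi\ge0$ for all $Z$. That triple is feasible in \eqref{eq-theta}, so $\vartheta_k\le t$.\hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{th-random}}
We discretize by random hyperplanes \cite{GW}. Related bounds for the max-norm appear in \cite{FS}. Put $\lambda=\ln d\ge1$. For $t\in\{1,\frac12,\frac14,\dots\}$ put $q_t=\lceil144\lambda/t^2\rceil$.

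{\it Step 1: two events.} Consider the following statements, for all integers $s$ with $1/p\le s\le n$ and all sets $I$ of $s$ rows and $J$ of $s$ columns.
\begin{itemize}
\item[(A)] $|\Omega\cap(I\times J)|\le12ds$.
\item[(B)] For every $t$ and all vectors $\xi_i,\zeta_j\in\{\pm1\}^{q_t}$ ($i\in I$, $j\in J$), the set $T=\{(i,j)\in I\times J:|\xi_i^\top\zeta_j|\ge q_tt/3\}$ satisfies $p|T|\le2|\Omega\cap T|+80q_ts$.
\end{itemize}
For given $s$ there are at most $(en/s)^{2s}\le e^{4\lambda s}$ pairs $I,J$. The count in (A) has mean at most $ds$. By the Chernoff bound it exceeds $12ds$ with probability at most $2^{-12ds}\le e^{-8\lambda s}$. In (B) there are at most $e^{4\lambda s}4^{q_ts}\le e^{6q_ts}$ sets $T$ for given $s$ and $t$. A set can violate (B) only if $p|T|>80q_ts$ and $|\Omega\cap T|<p|T|/2$. This has probability at most $e^{-p|T|/8}\le e^{-10q_ts}$. Since $\sum_te^{-4q_ts}\le e^{-4\lambda s}$, the total probability of failure is at most
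\[
\sum_{s\ge1/p}2e^{-4\lambda s}\le3e^{-4\lambda/p}\le3n^{-4}.
\]
The last inequality holds because $(\ln x)/x$ decreases for $x\ge3$. From now on fix $\Omega$ satisfying (A) and (B).

{\it Step 2: factors of bounded length.} Let $Z_{ij}=u_i^\top v_j$ with $|u_i|,|v_j|\le1$, and suppose that at most $s$ vectors on each side are nonzero, where $s\le n$. We claim that
\begin{equation}\label{eq-block}
\|Z\|_F^2\le\frac Cp\big(\|P_\Omega(Z)\|_F^2+\lambda^2s\big).
\end{equation}
If $s<1/p$, this follows from $\|Z\|_F^2\le s^2$. Otherwise choose sets $I,J$ of size $s$ containing the indices of the nonzero vectors. Using one new coordinate for the rows and another for the columns, extend all vectors indexed by $I$ and $J$ to unit vectors without changing $Z$.

Fix $t$. Let $\xi_i$ and $\zeta_j$ record the signs of the inner products of these unit vectors with $q_t$ independent standard Gaussian vectors. Then $\xi_i^\top\zeta_j/q_t$ has mean $\frac2\pi\arcsin Z_{ij}$, whose absolute value lies between $\frac2\pi|Z_{ij}|$ and $|Z_{ij}|$. By Hoeffding's inequality it deviates from this mean by $t/6$ or more with probability at most $2e^{-q_tt^2/72}\le1/d$. So a position with $|Z_{ij}|\ge t$ belongs to $T$ with probability at least $1/2$. A position with $|Z_{ij}|\le t/8$ belongs to $T$ with probability at most $1/d$.

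Let $N_t$ count the positions with $|Z_{ij}|\ge t$, and let $N_t'$ count the observed positions with $|Z_{ij}|>t/8$. Taking expectations in (B) and using (A) gives
\[
pN_t/2\le2N_t'+24s+80q_ts,\qquad\text{and so}\qquad t^2N_t\le\frac Cp\big(t^2N_t'+\lambda s\big).
\]
Entries smaller than $d^{-1/2}$ in absolute value contribute at most $s^2/d\le s/p$ to $\|Z\|_F^2$. The others contribute at most $\sum4t^2N_t$, the sum being over the $O(\lambda)$ values $t\ge d^{-1/2}/2$. Summing a geometric series for each observed entry gives $\sum_tt^2N_t'\le C\|P_\Omega(Z)\|_F^2$. This proves \eqref{eq-block}.

{\it Step 3: general factors.} Let $Z=UV^\top$ with $|u_i|,|v_j|\le1$. For integers $x,y\ge0$ put $I_x=\{i:2^{-x-1}<|u_i|\le2^{-x}\}$, and define $J_y$ in the same way. Apply \eqref{eq-block} to $2^{x+y}Z_{I_xJ_y}$, divide by $4^{x+y}$, and sum over $x$ and $y$. Since $\sum_x4^{-x}|I_x|\le4\|U\|_F^2$, and similarly for $V$, we obtain
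\[
\|Z\|_F^2\le\frac Cp\Big(\|P_\Omega(Z)\|_F^2+\lambda^2\big(\|U\|_F^2+\|V\|_F^2\big)\Big).
\]
Finally, let $Z\neq0$ be arbitrary, with $k$-truncation $Z'$. The matrix $kZ'/\|Z\|_*$ has factors with rows of norm at most $1$ and squared Frobenius norms at most $k$. Therefore
\[
\|Z\|_{[k]}^2\le\|Z'\|_F^2\le\frac Cp\|P_\Omega(Z)\|_F^2+\frac{C\lambda^2}{pk}\|Z\|_*^2 .
\]
Taking square roots completes the proof.\hfill$\square$

\medskip
\noindent{\bf Proof of Proposition \ref{pr-lower}}
Put $p=m/n^2$ and $s=\lfloor2k/r\rfloor+1$. Then $s\le3k/r$ and $2k<rs\le n/4$. Suppose that the bound fails. Then $p<1/32$ and $32ps\le\ln(n/(4s))$.

We construct $r$ unobserved $s\times s$ rectangles with pairwise disjoint row sets and pairwise disjoint column sets. At each stage the unused lines form an $n'\times n'$ submatrix with $n'\ge n/2$. It contains at most $4pn'^2$ observed entries, so at least $n/4$ of its rows contain at most $8pn'$ of them. Choose $s$ of its columns uniformly at random. Since $s\le n'/2$, each of these rows has no observed entry in the chosen columns with probability at least $(1-16p)^s\ge e^{-32ps}$. The expected number of such rows is at least $(n/4)e^{-32ps}\ge s$, and this provides the next rectangle.

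The indicator matrix $Z$ of the union of the rectangles lies in $\Vc$ and has rank $r$. It has $rs>2k$ nonzero entries in distinct rows and columns. Hence $\|Z\|_{[k]}>0$, contrary to the hypothesis.\hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{th-lrma}}
As in Theorem~\ref{th-main}(i), the choice $M=0$ shows that $\|L\|_{[2k]}\le\|L\|_w$ whenever $\rank(L)\le q$. We pass to general matrices by Maurey's sampling argument. Let $Z'=UV^\top$ be the $k$-truncation of $Z$. For independent standard Gaussian vectors $g_1,\dots,g_q$, put
\[
L=\frac1q\sum_{l=1}^q(Ug_l)(Vg_l)^\top,\qquad D=L-Z'.
\]
Then $\rank(L)\le q$, $\E D=0$ and $\E D_{ij}^2\le2|u_i|^2|v_j|^2/q$. The sums $\sum|u_i|^2$ and $\sum|v_j|^2$ are at most $\|Z\|_*$, and each of their terms is at most $\|Z\|_*/k$. It follows that
\[
\E\big(\|D\|_F^2+\|D\|_w^2\big)\le\frac{2\|Z\|_*^2}{q}\Big(1+\frac{\omega}{k^2}\Big)=\frac{\|Z\|_*^2}{2R}.
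\]
So some outcome has $\|D\|_F+\|D\|_w\le\|Z\|_*/\sqrt R$. For this outcome,
\[
\|Z\|_{[3k]}\le\|Z'\|_{[2k]}\le\|L\|_w+\|D\|_F\le\|Z\|_w+\|D\|_w+\|D\|_F\le\|Z\|_w+\frac{\|Z\|_*}{\sqrt R},
\]
which is the required inequality.\hfill$\square$

\end{document}
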